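# The Identity Covariance Minimizes the Relative Variance of Gaussian $\ell_p$-Norms up to a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how strongly the $\ell_p$-norm of a centered Gaussian vector in $\mathbb R^d$ can concentrate. For every nonzero covariance matrix and every $p\in[1,\infty]$, we prove that the ratio of its variance to its squared mean is at least an absolute constant times the same ratio for the identity covariance. We also determine the largest possible density of the logarithm of the norm above a fixed quantile, up to a factor depending only on the quantile level. Both results cover the phase transitions at $p\asymp\log d$. For Gaussian data and the sample covariance matrix, we deduce necessary and sufficient conditions under which the Gaussian and spherical bootstrap tests of Giessing and Fan (2023) have asymptotically exact size, uniformly over covariance matrices and levels. For the Gaussian bootstrap with their recommended exponent $p=\log d$ the condition is $n\gg d^{1-\log 2}\log^2 d$. For $p=3\log d$ it is $n\gg\log^2 d$.

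## 1 Introduction

### 1.1 Bootstrap tests and the Gaussian proxy statistic

Consider i.i.d. observations $X_1,\dots,X_n\in\mathbb R^d$ with covariance matrix $\Omega\ne0$. Giessing and Fan (2023) test whether the mean vanishes by comparing $T_{n,p}=\|n^{-1/2}\sum_iX_i\|_p$ with an estimated quantile of $\|Z\|_p$, where $Z\sim N(0,\Omega)$. General linear restrictions reduce to this case, and our $d$ is their number of restrictions $t$.

Their guarantees deteriorate as $\mathrm{Var}(\|Z\|_p)$ shrinks relative to $(\mathrm E\|Z\|_p)^2$. For $\Omega=I_d$ this variance is known up to constants (Paouris, Valettas and Zinn, 2017; Lytova and Tikhomirov, 2017), through arguments that depend on independence. This leaves three questions.

- The lower bounds of Giessing and Fan for general $\Omega$ miss the isotropic phase transitions, as they point out in their Appendix A.2. *Can correlations or unequal variances produce more concentration than independence does?* (Section 2.1)
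- The size of a test depends on the mass near a quantile, while a variance can be dominated by rare events. *What is the optimal anti-concentration rate for $\|Z\|_p$?* (Section 2.2)
- Giessing and Fan recommend $p=\log d$ against sparse alternatives. They also conjecture that superconcentration rules out universality. *Exactly which growth of $d$ can their tests tolerate?* (Section 3)

### 1.2 Two measures of concentration

Throughout, $d\ge3$, $g\sim N(0,1)$ and $G\sim N(0,I_d)$. Define $\xi$ by $\mathrm P(|g|>\xi)=1/d$, so that $\xi^2=2\log d-\log\log d+O(1)$, and let $Y=|g|\wedge\xi$. Put
$$
\beta_p(\Omega)=\frac{\mathrm{Var}(\|Z\|_p)}{(\mathrm E\|Z\|_p)^2},\qquad
\kappa=\frac{\sqrt d\,\mathrm EY^p}{(\mathrm EY^{2p})^{1/2}},\qquad
\Lambda=(p\wedge\log d)\,\kappa ,
$$
with $\kappa=1$ for $p=\infty$. We will see that $1/\Lambda$ is the typical relative fluctuation of $\|G\|_p$. For large $d$,
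$$
\Lambda^2\asymp
\begin{cases}
p^2\,2^{-p}d, & 1\le p\le\log d,\\
p\,d^2\big(\tfrac{p}{e\xi^2}\big)^p(\xi+2p-\xi^2), & \log d\le p\le\xi^2,\\
(\log d)^2\big(1-\tfrac{\xi^2-\xi}{p}\big)^{-2}, & \xi^2\le p\le\infty.
\end{cases}\tag{1}
$$
With $p_*=2\log d/\log(2e)$, Theorem A of Lytova and Tikhomirov (2017) gives, for large $d$,
$$
\beta_p(I_d)\asymp
\begin{cases}
2^p/(p^2d), & 1\le p\le p_*,\\
\dfrac{d\exp(-p\,d^{2/p}/(2e))}{(\log d)^{3/2}(\sqrt{\log d}+p-p_*)}, & p_*\le p\le\xi^2,\\
(\log d)^{-2}\big(1-\tfrac{\xi^2-\xi}{p}\big), & \xi^2\le p\le\infty.
\end{cases}\tag{2}
$$

### 1.3 Contributions and outline of the paper

The *probabilistic contributions* are two extremal properties of the identity covariance. Theorem 1 shows that (2) is the order of $\inf_\Omega\beta_p(\Omega)$. Theorem 2 shows that (1) is the worst-case anti-concentration rate above any fixed quantile. To our knowledge, neither was known for finite exponents $p\to\infty$ with $p=O(\log d)$.

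The *statistical contribution* is Theorem 3. It gives exact dimension thresholds for both bootstrap tests with Gaussian data, and for the Gaussian approximation of a sub-Gaussian scale mixture.

The main *technical tool* is a reverse Poincaré inequality for $\|Z\|_p^p$ under exponential tilting. Appendix A states the technical results, and Appendices B and C contain the proofs. No proof uses a result from the papers of Giessing and Fan.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\phi,\Phi$ for the standard normal density and distribution function. The symbols $\lesssim$ and $\asymp$ hide absolute constants. We abbreviate $\mathrm E[V\mathbf 1_A]$ by $\mathrm E[V;A]$.

## 2 Fluctuations of the Gaussian proxy statistic

### 2.1 The optimal lower bound on the variance

Our first result needs no condition on the rank, correlations or marginal variances.

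**Theorem 1 (Relative variance).** *There is an absolute constant $c>0$ such that, for all $d\ge3$, $p\in[1,\infty]$ and positive semi-definite $\Omega\neq0$,*
$$\beta_p(\Omega)\ \ge\ c\,\beta_p(I_d).$$

In particular, the requirement $(\mathrm E\|Z\|_p^3)^{1/3}=o(n^{1/6}\mathrm{Var}(\|Z\|_p)^{1/2})$ in Assumption 1 of Giessing and Fan (2023) holds uniformly in $\Omega$ if and only if it holds for $\Omega=I_d$.

**Remark 1 (Comparison with earlier bounds).** Polar coordinates give a relative variance of order at least $1/d$ for every norm (see Paouris and Valettas, 2017), which settles bounded $p$. For $p=\infty$ the theorem is due to Vijaykumar (2026); see Ding, Eldan and Zhai (2015) for equal variances.

For unit variances and $2<p\le\log d$, Theorem A.5 of Giessing and Fan (2023) bounds the variance below by a multiple of $p^22^{-3p}d^{2/p-1}$. Since $\mathrm E\|Z\|_p\gtrsim d^{1/p}$, Theorem 1 gives $p^{-2}2^pd^{2/p-1}$. At $p=\log d$ the power of $d$ improves from about $-3.08$ to the optimal $\log2-1\approx-0.31$.

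**Remark 2 (On other symmetric norms).** Symmetry alone cannot explain Theorem 1. Consider the norm $\max\{\|x\|_2/\sqrt d,\ \|x\|_\infty/\sqrt{\log d}\}$ with $d=k^{10}$. At $G$ the second term dominates, and the relative variance has order $(\log d)^{-2}$. If $Z$ consists of $k$ independent standard coordinates, each repeated $d/k$ times, the first term dominates and the relative variance is $O(1/k)$.

### 2.2 Anti-concentration

The next result controls the mass near the critical values of a test.

**Theorem 2 (Anti-concentration).** *For every $u\in(0,1)$ there is $C_u<\infty$ with the following property. For all $d\ge3$, $p\in[1,\infty]$, $\Omega\ne0$, $\varepsilon>0$, and all $t$ with $\mathrm P(\|Z\|_p\le t)\ge u$,*
$$\mathrm P\big(t<\|Z\|_p\le(1+\varepsilon)t\big)\le C_u\Lambda\varepsilon .$$
*The order $\Lambda$ is optimal. If $\Omega=I_d$, $t$ is the median and $\varepsilon=C/\Lambda$ for a suitable absolute constant $C$, the probability is at least $1/4$.*

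For $p=\infty$, Vijaykumar (2026) proves this bound for all $t>0$, building on Nazarov (2003). Chernozhukov and Koike (2026) treat general convex sets, but their bounds concern Euclidean boundary layers rather than dilations.

**Remark 3 (On variance and anti-concentration).** The two theorems describe different scales. If $p=c\log d$ with $1<c<2/\log(2e)$, then
$$\Lambda^2\beta_p(I_d)=d^{\,1-c+c\log c+o(1)}\to\infty .$$
By Lemma A.6(iv), $\|G\|_p$ then concentrates on an interval much shorter than its standard deviation. Hence the variance-based upper bound on the concentration function in Giessing (2023), quoted in Appendix A.3 of Giessing and Fan (2023), fails even for the identity covariance. Vijaykumar (2026) gave earlier counterexamples using maxima with unequal variances.

## 3 Consequences for the bootstrap hypothesis test

Let $\widehat\Omega_n=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^\top=\widehat\Gamma_n\widehat\Gamma_n^\top$, where $\widehat\Gamma_n$ has $n-1$ columns. Both tests reject when $T_{n,p}$ is at least the exact conditional $(1-\alpha)$-quantile of a proxy statistic. The *Gaussian bootstrap* uses $\|Z_n\|_p$ with $Z_n\sim N(0,\widehat\Omega_n)$. The *spherical bootstrap* uses $\sqrt{n-1}\,\|\widehat\Gamma_n\vartheta\|_p$, with $\vartheta$ uniform on the unit sphere of $\mathbb R^{n-1}$.

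Call a test *uniformly exact* if, for $X_i\sim N(0,\Omega)$,
$$\sup_{\Omega\ne0}\ \sup_{\alpha\in(0,1)}\big|\mathrm P(\text{reject at level }\alpha)-\alpha\big|\to0 .$$

**Theorem 3 (Exact thresholds).** *Let $d\ge3$ and $p\in[1,\infty]$ depend arbitrarily on $n$.*

*(i) The Gaussian bootstrap test is uniformly exact if and only if $\Lambda^2=o(n)$. If $\Lambda^2/n\to\infty$ and $\Omega=I_d$, its size tends to $0$ for every $\alpha<1/2$.*

*(ii) The spherical bootstrap test is uniformly exact if and only if $\Lambda=o(n)$. If $\Lambda/n\to\infty$ and $\Omega=I_d$, its size tends to $1$ for every $\alpha$.*

*(iii) Let $X_i=\epsilon_iZ^{(i)}$, where $Z^{(i)}\sim N(0,\Omega)$, the $\epsilon_i$ are uniform on $\{0,\sqrt2\}$, and all variables are independent. The Kolmogorov distance between $T_{n,p}$ and $\|Z\|_p$ tends to zero uniformly in $\Omega$ if and only if $\Lambda^2=o(n)$. Otherwise convergence already fails at $\Omega=I_d$.*

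By (1), the sample size in (i) and (iii) must dominate the following quantities.

| Exponent $p$ | Order of $\Lambda^2$ |
|---|---|
| fixed and finite | $d$ |
| $\log d$ | $d^{1-\log2}\log^2d$ |
| $c\log d$, $1<c<2$ | $d^{\,2-c+c\log(c/2)+o(1)}$ |
| $2\log d$ | $\log^3d$ |
| $c\log d$ with $c>2$, or $\infty$ | $\log^2d$ |

Thus the $\ell_{\log d}$-test requires polynomially many observations, although its norm is within a factor $e$ of the $\ell_\infty$-norm. Part (iii) proves a form of the conjecture of Giessing and Fan: isotropic concentration at relative scale $n^{-1/2}$ or finer destroys universality over sub-Gaussian data.

**Remark 4 (Comparison with earlier bootstrap results).** Corollary 2(ii) of the preprint Giessing and Fan (2020) asserts consistency for all $p\ge\log d$ when $\log^7d=o(n)$. Part (i) shows that this cannot hold for $p=c\log d$ with $1\le c<2$. Chernozhukov and Koike (2026) have related results at the two classical exponents: a CLT over rectangles for elliptical data, and bootstrap failure for Euclidean balls whose rank is proportional to $n$.

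## 4 Discussion

We return to the questions of Section 1.1.

- *On the role of the covariance.* No covariance matrix reduces the relative variance below the isotropic one by more than a constant factor.
- *On anti-concentration.* Above a fixed quantile the worst-case rate is $\Lambda$. It can exceed the rate suggested by the variance by a power of $d$.
- *On the admissible dimension.* For Gaussian data, the spherical bootstrap needs only the square root of the sample size that the Gaussian bootstrap needs. The proof shows that its remaining restriction disappears if $\widehat\Omega_n$ is normalized by $n-1$, as one might expect from rotation tests (Langsrud, 2005).

Several points remain open.

- *Does Theorem 1 hold with $c=1$?* Our method cannot decide this.
- *Can $C_u$ be chosen independently of $u$?* Our constant diverges as $u\downarrow0$.
- *What happens for other data?* We claim sufficiency in Theorem 3 only for the stated models.

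## Appendix A. Power sums under tilted Gaussian measures

### A.1 Setup and classical tools

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Unsubscripted $\mathrm P$ and $\mathrm E$ refer to $z\sim\gamma$. After discarding coordinates of variance zero, write $Z_i=\sigma_ix_i$, where $x_i=\langle\theta_i,z\rangle$ and $|\theta_i|=1$. A *power sum* is a function
$$W=\sum_iU_i(x_i),\qquad U_i(x)=|\sigma_ix|^p,$$
with at most $d$ terms. Positive multiples and subsums $W_H=\sum_{i\in H}U_i$ are again power sums. The function $T=W^{1/p}$ is a seminorm.

For the Ornstein–Uhlenbeck operator $\mathcal L=\Delta-\langle z,\nabla\rangle$,
$$\mathcal LU_i=U_i''-x_iU_i'=p\big((p-1)x_i^{-2}-1\big)U_i.\tag{3}$$
For $b>0$ and $k=1,2$, put $m_k(b)=d\,\mathrm E[(|g|/b\wedge1)^{kp}]$. We use four classical facts.

**(F1)** (Prékopa, 1973.) If $\omega$ is bounded, even and log-concave, then so is $x\mapsto\mathrm E[\omega\mid x_i=x]$. In particular, this function is nonincreasing in $|x|$.

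**(F2)** (Royen, 2014.) Symmetric convex sets satisfy $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$. Hence bounded functions of two power sums are nonnegatively correlated if both are nonincreasing or both are nondecreasing.

**(F3)** (Prékopa, 1973; Ehrhard, 1983.) If $V$ is convex, then $\log\mathrm P(V\le s)$ and $\Phi^{-1}(\mathrm P(V\le s))$ are concave in $s$.

**(F4)** A closed symmetric convex set of Gaussian measure at least $a$ contains the ball of radius $a$. Otherwise it would lie in a slab of measure less than $a$.

By (F4), $\mathrm P(T\le1)\ge u$ makes $T$ Lipschitz with constant $1/u$. The Poincaré and Chebyshev inequalities then give
$$\mathrm{Var}(T)\le u^{-2},\qquad \mathrm ET\le1+u^{-3/2}.\tag{4}$$

### A.2 A reverse Poincaré inequality and its consequences

In this subsection $6\le p<\infty$. Given a power sum $W$, let $\mu$ be the probability measure proportional to $e^{-W}\gamma$, and set $v=\mathrm{Var}_\mu(W)$. Call $B$ *admissible for $W$* if, for some $\varrho>0$,
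$$\sup_{|z|\le\varrho}\|\nabla^2W(z)\|_F\le B\qquad\text{and}\qquad B\ge25\,(p+p^2/\varrho^2).$$
Since $\mathrm E_\mu\mathcal LW=\mathrm E_\mu|\nabla W|^2$, the next lemma is a localized reverse Poincaré inequality.

**Lemma A.1.** *Suppose $B$ is admissible and $v\le10^{-3}$. Then $\mu(\|\nabla^2W\|_F\ge B)<1/2$. Moreover, there is a symmetric convex set $K$ with $\mu(K)>1/2$ such that $\nu=\mu(\cdot\mid K)$ satisfies*
$$|\mathrm E_\nu W-\mathrm E_\mu W|\le1,\qquad \mathrm E_\nu\mathcal LW\le168\,Bv.$$

Unlike the variance, $\mathcal LW$ is a sum of one-coordinate terms. These can be bounded without knowing the correlations, by the monotonicity that underlies the inequality of Šidák (1967).

**Lemma A.2.** *Let $\nu$ be a probability measure whose density $d\nu/d\gamma$ is bounded, even and log-concave.*

*(i) For every $i$, $\mathrm E_\nu\mathcal LU_i\ge0$ and $\mathrm E_\nu U_i\le\mathrm EU_i$.*

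*(ii) For every $i$, $\min\{\mathrm E_\nu U_i,\ \mathrm EU_i-\mathrm E_\nu U_i\}\lesssim\mathrm E_\nu\mathcal LU_i$.*

*(iii) If $e^Wd\nu/d\gamma$ is also log-concave and $b\ge1$, then*
$$\mathrm E_\nu\mathcal LW\ge\frac{p\,m_2(b)}{2e\,m_1(b)}\big(\mathrm E_\nu W-4m_1(b)\big).$$

**Proposition A.3.** *If $B$ is admissible, $b\ge1$ and $\mathrm E_\mu W\ge5m_1(b)+1$, then*
$$v\ge10^{-3}\min\{1,\ p\,m_2(b)/B\}.$$

The next lemma controls coordinates of large variance, and also very large exponents.

**Lemma A.4.** *For $A,t>0$ and $H=\{i:\sigma_i\ge A/\sqrt p\}$,*
$$\mathrm E[W_H;T\le t]\le\frac{2t^{p+1}\mathrm ET}{A^2},\qquad \mathrm E[W;T\le1]\le\frac{3(1+\mathrm ET)\log d}{p}.$$

A steep lower tail produces a tilt with small variance.

**Lemma A.5.** *Let $a\in(0,1)$ and $\delta,\epsilon>0$. Suppose $\mathrm P(W\le s)\ge a$ and $\mathrm Ee^{(s-W)/\delta}\le1/a$. There are $c=c(a,\epsilon)>0$ and $\lambda\in[c/\delta,1/\delta]$ such that $\mu_\lambda\propto e^{-\lambda W}\gamma$ satisfies*
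$$\mathrm{Var}_{\mu_\lambda}(\lambda W)\le\epsilon,\qquad\lambda|\mathrm E_{\mu_\lambda}W-s|\le2\log(1/a),$$
*and $\mathrm P(\mathcal E)\ge a^3\mu_\lambda(\mathcal E)^2$ for all events $\mathcal E$.*

### A.3 The isotropic case

**Lemma A.6.** *There is an absolute $d_0$ such that (i)–(iii) hold for $d\ge d_0$ and $p<\infty$.*

*(i) We have $1\le\kappa\le\sqrt d$, and (1) holds.*

*(ii) For $b_2=(d\,\mathrm EY^{2p})^{1/(2p)}$ we have $b_2\ge1$, $m_1(b_2)\le2\kappa$ and $m_2(b_2)\ge1$.*

*(iii) For $b_1=(d\,\mathrm EY^p)^{1/p}$ and $v_0=m_2(b_1)$ we have $b_1\ge1$ and $v_0\le m_1(b_1)\le2$. If $p\le\log d$, then $v_0\lesssim2^p/d$. If $2\le p\le5\log d$, then $\beta_p(I_d)\lesssim v_0/p^2$.*

*(iv) The variables $\Lambda(\|G\|_p/\mathrm{med}\|G\|_p-1)$, for $d\ge3$ and $p\in[1,\infty]$, form a tight family.*

We also use the following consequence of Laplace's method, valid for $p\ge1$ and $k\in\{p,2p\}$:
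$$\mathrm E\big[|g|^k;|g|\le\sqrt{2p}-1\big]\asymp\mathrm E|g|^k\asymp(k/e)^{k/2}.\tag{5}$$

## Appendix B. Proofs of results in the main text

### B.1 Proofs of Section 2

**Proof of Theorem 1.** We use Theorem 2, whose proof does not depend on this one. Scale $T=\|Z\|_p$ to have median $1$. By (4), $\mathrm{Var}(T)\le4$ and $1/2\le\mathrm ET\le4$.

Theorem 2 gives $\mathrm P(T>1+c/\Lambda)\ge1/4$, so $\beta_p(\Omega)\gtrsim\Lambda^{-2}$. By (1) and (2), this settles $p\le6$ and $p\ge5\log d$. It also settles bounded $d$.

Now let $6\le p\le5\log d$ and $d\ge d_0$. Since $|T^p-1|\wedge1\le2p|T-1|$,
$$D:=\mathrm E[(W-1)^2\wedge1]\le8p^2\,\mathrm{Var}(T).$$
By Lemma A.6(iii) it suffices to prove $D\gtrsim v_0$. As $v_0\le2$, we may assume that $D$ is below a small absolute constant.

*Step 1: Reduction to a small Lipschitz constant.* We find a subsum $W_0$ and $s\in[1/2,1]$ such that
$$W_0^{1/p}\text{ is }(50/\sqrt p)\text{-Lipschitz},\qquad\mathrm E[(W_0-s)^2\wedge1]\le2D.\tag{6}$$

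Suppose first that $p\le\log d$. If $T$ is $(4/\sqrt p)$-Lipschitz, take $W_0=W$ and $s=1$. Otherwise $T$ dominates the modulus of a linear form of norm at least $4/\sqrt p$. The theorem then follows at once from
$$D\ge\mathrm P(T\ge2)\ge\mathrm P(|g|\ge\sqrt p/2)\gtrsim e^{-p/4}\ge2^p/d\gtrsim v_0 .$$

Suppose next that $p\ge\log d$. Lemma A.4 with $A=18$ and $t=2^{1/p}$ gives $\mathrm E[W_H;W\le2]\le1/10$. Thus $\mathrm P(W_H>1/2)\le D+1/5<1/2$, and $W_H$ has a median $s_H\in[0,1/2]$. Put $W_0=W-W_H$ and $s=1-s_H$.

The Lipschitz constant of $W_0^{1/p}$ is at most $18d^{1/p}/\sqrt p\le50/\sqrt p$. By (F2), for $y\ge0$,
$$\mathrm P(W_0<s-y)\le2\mathrm P(W<1-y),\qquad\mathrm P(W_0>s+y)\le2\mathrm P(W>1+y).$$
This proves (6).

*Step 2: Tilting.* Jensen's inequality gives $\|\sigma\|_p\le\sqrt{\pi/2}\,\mathrm ET\le6$. Bounding the Frobenius norm by the trace and using Hölder's inequality, we get, for $|z|\le\sqrt p/100$,
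$$\|\nabla^2W_0(z)\|_F\le p^2\|\sigma\|_p^2\,W_0(z)^{(p-2)/p}\lesssim p^22^{-p}.$$
Hence some $B\asymp p$ is admissible for $30W_0$.

Let $\mu\propto e^{-30W_0}\gamma$. By (6), $\mathrm Ee^{-30W_0}\gtrsim1$. Also $(w-s)^2e^{-30w}\le(w-s)^2\wedge1$ for $w\ge0$. Therefore $\mathrm E_\mu(W_0-s)^2\lesssim D$, and for small $D$,
$$\mathrm E_\mu[30W_0]\ge11\ge5m_1(b_1)+1.$$
Proposition A.3 yields $D\gtrsim\mathrm{Var}_\mu(30W_0)\gtrsim v_0$. ∎

**Proof of Theorem 2.** Optimality follows from Lemma A.6(iv). For the upper bound we may take $p<\infty$, because $p=\infty$ follows by letting $p\to\infty$ with $u/2$ in place of $u$. In this proof $c$ and $C$ depend only on $u$.

Let $F$ be the distribution function of $T$. Since $T(z)=|z|\,T(z/|z|)$ is a $\chi_d$ variable times an independent positive factor, $F$ is continuously differentiable on $(0,\infty)$ and $tF'(t)\lesssim\sqrt d$.

It suffices to show that $tF'(t)\le C\Lambda$ whenever $F(t)\ge u$. By the preceding bound and (1), we may assume $d\ge d_0$ and $p\ge p_0$, where $p_0=p_0(u)$ is chosen last. Scale so that $t=1$. Then $\mathrm ET\le C$ by (4). Let $f=F'(1)/p$ be the density of $W$ at $1$.

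*Case 1: $p\ge A_0\log d$, with $A_0=A_0(u)$ large.* Log-concavity in (F3) gives $\mathrm P(W\le1/2)\le F(1)e^{-f/2}$. By Lemma A.4,
$$\tfrac u2\big(1-e^{-f/2}\big)\le\mathrm E[W;W\le1]\le C(\log d)/p\le u/4.$$
Hence $pf\le C\log d\le C\Lambda$.

For the remaining $p$ it is enough to prove $f\le\kappa/\eta$ for a small $\eta=\eta(u)$. Suppose instead that $f>1/\delta$, where $\delta=\eta/\kappa$. The constants $c,C$ below do not depend on $\eta$.

Let $y_0=\Phi^{-1}(F(1))$. As in Paouris and Valettas (2018), Ehrhard's inequality gives
$$\mathrm P(W\le1-y)\le\Phi\Big(y_0-\frac{y}{\delta\phi(y_0)}\Big),\qquad y\ge0.$$
So $(1-W)_+$ is stochastically dominated by $\delta(1+|g|)$, and
$$\mathrm Ee^{\tau(1-W)}\le2\exp(\tau\delta+\tau^2\delta^2/2),\qquad\tau>0.\tag{7}$$
In particular, $\mathrm Ee^{(1-W)/\delta}\le9$. Put $a=u/18$.

*Case 2: $\log d\le p\le A_0\log d$.* Choose $A=A(u)$ in Lemma A.4 so that $\mathrm E[W_H;W\le1]\le u/4$. Let $s_H$ be a conditional median of $W_H$ given $W\le1$. Then $s_H\le1/2$. Put $W_0=W-W_H$ and $s=1-s_H$.

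Both $\mathrm P(W_0\le s)$ and $\mathrm P(W_H\le s_H)$ are at least $u/2$. By (F2),
$$9\ge\mathrm Ee^{(s-W_0)/\delta}\ \mathrm Ee^{(s_H-W_H)/\delta}\ge\tfrac u2\,\mathrm Ee^{(s-W_0)/\delta}.$$
Set $B=25(1+e^4A^2)p$. Apply Lemma A.5 to $W_0$ with $\epsilon=10^{-4}p/B$, which depends only on $u$. The resulting $\lambda$ satisfies
$$c\kappa/\eta\le\lambda\le\sqrt d/\eta\le e^p,$$
where the last step uses $d\le e^p$ and $p\ge p_0$. For $|z|\le\varrho:=\sqrt p/(e^2A)$,
$$\|\nabla^2(\lambda W_0)(z)\|_F\le\lambda d\,p^2(A/\sqrt p)^p\varrho^{p-2}\le p^2/\varrho^2.$$
Thus $B$ is admissible for $\lambda W_0$. For small $\eta$,
$$\mathrm E_{\mu_\lambda}[\lambda W_0]\ge\lambda/2-2\log(1/a)\ge11\kappa\ge5m_1(b_2)+1.$$
Proposition A.3 and Lemma A.6(ii) give $\mathrm{Var}_{\mu_\lambda}(\lambda W_0)\ge10^{-3}p/B>\epsilon$, a contradiction.

*Case 3: $p_0\le p\le\log d$.* Apply Lemma A.5 to $W$ with $s=1$ and $\epsilon=10^{-3}$. Let $B_1$ be a $\mu_\lambda$-median of $\|\nabla^2(\lambda W)\|_F$. This function is even and convex (see the proof of Lemma A.1). Its sublevel set at $B_1$ has Gaussian measure at least $\varrho:=a^3/4$. By (F4),
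$$B=\max\{B_1,\ 25(p+p^2/\varrho^2)\}$$
is admissible for $\lambda W$. The first assertion of Lemma A.1 excludes $B=B_1$, so $B\le Cp^2$. The second gives a measure $\nu\le2\mu_\lambda$, with even log-concave density, such that
$$|\mathrm E_\nu W-1|\le C\delta,\qquad\mathrm E_\nu\mathcal LW\le Cp^2\delta .$$

Now let $H=\{i:\mathrm E_\nu U_i\le\mathrm EU_i/2\}$ and $N=\sum_{i\notin H}\mathrm EU_i$. By Lemma A.2(i) and (ii),
$$\mathrm E_\nu W_H\le Cp^2\delta,\qquad|N-1|\le Cp^2\delta .$$
Since $\kappa^2\asymp2^{-p}d\ge(e/2)^p$, we have $p^2\delta\lesssim\eta$, so $N\ge1/2$ for small $\eta$. Markov's inequality and the last assertion of Lemma A.5 give $\mathrm P(W_H\le Cp^2\delta)\ge a^3/16$.

Put $V=|g|^p/\mathrm E|g|^p$ and $\psi(r)=\log\mathrm Ee^{r(1-V)}$. The function $\psi$ is convex and increasing on $[0,\infty)$, with $\psi(0)=0$. Take $\tau=p^2\kappa$, so that $\tau\delta=\eta p^2$. Repeated use of (F2), followed by Jensen's inequality, gives
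$$
\begin{aligned}
\log\mathrm Ee^{\tau(1-W)}&\ge\log\mathrm Ee^{-\tau W_H}+\tau(1-N)+\sum_{i\notin H}\psi(\tau\mathrm EU_i)\\
&\ge-C-C\eta p^4+d\,\psi(r),
\end{aligned}\tag{8}
$$
where $r=\tau/(2d)\asymp p^2(2^pd)^{-1/2}$.

On $\mathcal E=\{|g|\le\sqrt{2p}-1\}$, (5) yields
$$rV\lesssim p^2(e^p/d)^{1/2}e^{-\sqrt{p/2}}.$$
Hence $rV\le1$ on $\mathcal E$ for $p\ge p_0$. Also $\mathrm E[(V-1)^2;\mathcal E]\ge\mathrm E[V^2;\mathcal E]-2\gtrsim2^p$. The inequality $e^{-y}\ge1-y+\frac13y^2\mathbf 1\{y\le1\}$ now shows that
$$e^{\psi(r)}-1\gtrsim r^22^p\asymp p^4/d.$$
As $p^4\le d$, we obtain $d\,\psi(r)\ge c_0p^4$ with an absolute $c_0>0$. Combining (7) and (8),
$$c_0p^4\le C+C\eta p^4+\eta p^2+\eta^2p^4/2.$$
This is false once $\eta$ is small and $p_0$ is large. ∎

### B.2 Proofs of Section 3

**Proof of Theorem 3.** In (i) and (ii), $T_{n,p}$ has the law $F$ of $T=\|Z\|_p$. We may write $\widehat\Gamma_n=n^{-1/2}\Xi$, where the $n-1$ columns of $\Xi$ are independent $N(0,\Omega)$ vectors. Each proxy has the conditional law of $\rho\|\Xi\vartheta\|_p$, with $\rho$, $\vartheta$ and $\Xi$ independent. Here $n\rho^2\sim\chi^2_{n-1}$ in (i), and $\rho^2=1-1/n$ in (ii).

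In (iii), $T_{n,p}$ has the law of $\rho T$, where $\rho^2=n^{-1}\sum_i\epsilon_i^2$ is independent of $T$. In all three cases, let $\bar F$ be the distribution function of $\rho T$ with independent factors.

*Step 1: Reduction to $\bar F$.* The conditional distribution function $\widehat F$ of the proxy has mean $\bar F$. For fixed unit vectors $\vartheta,\tilde\vartheta$, the vectors $\Xi\vartheta$ and $\Xi\tilde\vartheta$ are $N(0,\Omega)$ with cross-covariance $\langle\vartheta,\tilde\vartheta\rangle\Omega$. By Gebelein's inequality, functions of them have correlation at most $|\langle\vartheta,\tilde\vartheta\rangle|$. Averaging over two independent copies of $(\rho,\vartheta)$,
$$\mathrm{Var}\,\widehat F(y)\le\tfrac14\mathrm E|\langle\vartheta,\tilde\vartheta\rangle|\le\tfrac14(n-1)^{-1/2}.$$
Discretizing at quantiles of $\bar F$ gives $\|\widehat F-\bar F\|_\infty\to0$ in probability, uniformly in $\Omega$, $p$ and $d$.

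The test rejects exactly when $\widehat F(T_{n,p})\ge1-\alpha$. So it is uniformly exact if and only if $\bar F(T)$ is asymptotically uniform along every sequence of covariance matrices. Since $\bar F$ is strictly increasing on $(0,\infty)$, we have $F(y)=\mathrm P(\bar F(T)\le\bar F(y))$. Uniform exactness is therefore equivalent to
$$\sup_\Omega\|\bar F-F\|_\infty\to0.\tag{9}$$
This is also the property in (iii).

*Step 2: The threshold.* Set $r_n=\sqrt n,\ n,\ \sqrt n$ in the three cases. Then $r_n(\rho-1)$ converges in law to $R$, where $R\sim N(0,1/2)$, $R=-1/2$ and $R\sim N(0,1/4)$, respectively.

Theorem 2 implies $F((1+\varepsilon)y)-F(y)\le u+C_u\Lambda\varepsilon$ for all $y>0$. If $\Lambda=o(r_n)$, then (9) follows by letting $n\to\infty$ and then $u\to0$.

Otherwise take $\Omega=I_d$ and a subsequence with $\Lambda\ge cr_n$. By Lemma A.6(iv), $r_n(T/\mathrm{med}\,T-1)$ converges in law to some $S$ along a further subsequence. Then $r_n(\rho T/\mathrm{med}\,T-1)$ converges to the independent sum $S+R$. If $\|\bar F-F\|_\infty\to0$, then $S+R$ and $S$ have the same law. The characteristic function of $R$ would then equal $1$ near the origin, which is false.

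Finally, if $\Lambda/r_n\to\infty$, then $S=0$. Thus $\widehat F(T_{n,p})\to\mathrm P(R<0)$ in probability. This limit is $1/2$ in (i) and $1$ in (ii). ∎

## Appendix C. Proofs of results in Appendix A

### C.1 Proofs of Section A.2

**Proof of Lemma A.1.** Write $M=\nabla^2W=\sum_iU_i''\theta_i\theta_i^\top$. The identity
$$\Big\|\sum_ic_i\theta_i\theta_i^\top\Big\|_F^2=\sum_{i,j}c_ic_j\langle\theta_i,\theta_j\rangle^2$$
shows that this norm does not decrease when each $c_i$ is replaced by a number at least $|c_i|$. As each $U_i''$ is nonnegative and convex, $\|M\|_F$ is an even convex function of $z$. Define
$$\chi=(1+\|M\|_F^2/B^2)^{-1/2}.$$
Then $\chi\|M\|_F\le B$ and $\chi^2\|M\|_F^2=B^2(1-\chi^2)$. All functions below have enough derivatives, of polynomial growth, for the integrations by parts.

Young's inequality gives $|U_i'''(x)y|\le(p-3)U_i''(x)+U_i''(y)$. Taking $y=\varrho\langle\theta_i,w\rangle$ for a unit vector $w$, we get
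$$\varrho\|\partial_wM\|_F\le(p-3)\|M\|_F+B\le pB/\chi .$$
Since $\partial_w\chi=-\chi^3\,\mathrm{tr}(M\partial_wM)/B^2$, it follows that
$$|\nabla\chi|^2\le\frac{p^2}{\varrho^2}\chi^2(1-\chi^2)\le\frac B{25}\chi^2(1-\chi^2).\tag{10}$$
Set
$$J_1=\mathrm E_\mu[\chi^2\mathcal LW],\qquad J_2=\mathrm E_\mu[\chi|\nabla W|^2],\qquad J_3=B\,\mathrm E_\mu[1-\chi^2].$$

*Step 1: One integration by parts.* By (10),
$$J_1=\mathrm E_\mu\big[\chi^2|\nabla W|^2-2\chi\langle\nabla\chi,\nabla W\rangle\big]\le2J_2+J_3/25.\tag{11}$$

*Step 2: The Hessian is controlled by the gradient.* The weight
$$\omega=\chi^2e^{-W}=\int_0^1\mathbf 1\{\chi^2>y\}\,e^{-W}dy$$
is a mixture of even log-concave functions. By (F1), $h_i(x)=\mathrm E[\omega\mid x_i=x]$ is nonincreasing in $|x|$, so $U_i'''h_i'\le0$. Using $xU_i''=(p-1)U_i'$,
$$\int U_i''h_i''\phi=\int(xU_i''-U_i''')h_i'\phi\ge(p-1)\int U_i'h_i'\phi=-(p-1)\mathrm E[\omega\mathcal LU_i].$$
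Summing over $i$ gives
$$\mathrm E\,\mathrm{tr}(M\nabla^2\omega)\ge-(p-1)\mathrm E[\omega\mathcal LW].\tag{12}$$
Convexity of $\chi^{-2}$ implies $\nabla^2(\chi^2)\preceq8\nabla\chi\nabla\chi^\top$. Therefore
$$e^W\nabla^2\omega\preceq10\nabla\chi\nabla\chi^\top+3\chi^2\nabla W\nabla W^\top-\chi^2M.$$
Insert this into (12), recalling that $M\succeq0$, and use (10). We obtain
$$BJ_3\le(p-1)J_1+3BJ_2+\tfrac25BJ_3.$$
Together with (11) and $p\le B/25$, this yields $J_3\le6J_2$ and $J_1\le3J_2$.

*Step 3: A Cramér–Rao bound.* Let $\Psi=\chi\nabla W$ and $Q=\langle\Psi,z+\nabla W\rangle-\operatorname{div}\Psi$. Integration by parts gives $\mathrm E_\mu Q=0$ and $\mathrm E_\mu[WQ]=J_2$, as well as the standard identity
$$\mathrm E_\mu Q^2=\mathrm E_\mu\big[\Psi^\top(I_d+M)\Psi+\mathrm{tr}((D\Psi)^2)\big].$$
Here $\mathrm{tr}((D\Psi)^2)\le2\chi^2\|M\|_F^2+2|\nabla\chi|^2|\nabla W|^2$. Hence
$$\mathrm E_\mu Q^2\le(1+B+2B/25)J_2+2BJ_3\le14BJ_2.$$
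Cauchy–Schwarz gives $J_2\le14Bv$. Thus $J_1\le42Bv$ and $J_3\le84Bv$.

*Step 4: Choice of $K$.* We have $\mu(\|M\|_F\ge B)\le2J_3/B\le168v<1/2$. Moreover,
$$J_1=\int_0^1\mathrm E_\mu[\mathcal LW;\chi^2>y]\,dy,$$
and the integrand is nonnegative by Lemma A.2(i). So it is at most $2J_1$ for some $y\le1/2$. For this $y$, the symmetric convex set $K=\{\chi^2>y\}$ contains $\{\|M\|_F<B\}$. Consequently $\mu(K)>1/2$, $\mathrm E_\nu\mathcal LW\le4J_1$, and $|\mathrm E_\nu W-\mathrm E_\mu W|\le\sqrt{2v}$. ∎

**Proof of Lemma A.2.** Under $\nu$ the variable $x_i$ has density $h\phi$, where $h$ is even and log-concave by (F1). Changing $h$ on a null set, write $h(x)=\pi((|x|,\infty])$ for a finite measure $\pi$ on $(0,\infty]$. Since $\int h\phi=1$, we have $h(0)\ge1$.

(i) Let $q(y)=2y^p\phi(y)/\mathrm E|g|^p$, a probability density on $(0,\infty)$. As $\phi\,\mathcal LU_i=(\phi U_i')'$,
$$\epsilon:=\frac{\mathrm E_\nu\mathcal LU_i}{\mathrm EU_i}=\int\frac py\,q(y)\,\pi(dy)\ge0.$$
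The inequality $\mathrm E_\nu U_i\le\mathrm EU_i$ is Chebyshev's association inequality in the variable $|x|$.

(ii) The density $q$ has mode $\sqrt p$ and satisfies $(\log q)''\le-1$. Its distribution function $F_q$ therefore obeys
$$\big|F_q(y)-\mathbf 1\{y>\sqrt p\}\big|\lesssim\frac{q(y)}{1+|y-\sqrt p|}\le\frac py\,q(y).$$
Integrating against $\pi$ gives $|\mathrm E_\nu U_i/\mathrm EU_i-h_0|\lesssim\epsilon$, where $h_0=h(\sqrt p)$.

Since $q\gtrsim1$ on $[\sqrt p,\sqrt p+1]$, we also have $h_0-h(\sqrt p+1)\lesssim\epsilon/\sqrt p$. On the other hand, log-concavity and $h(0)\ge1$ imply
$$h(\sqrt p+1)\le h_0^{1+1/\sqrt p}\le h_0-h_0(1-h_0)/\sqrt p.$$
Thus $h_0(1-h_0)\lesssim\epsilon$, and so $\min\{h_0,1-h_0\}\lesssim\epsilon$. This proves (ii).

(iii) Suppose $\sigma_i<1/b$. By (F1), $he^{U_i}$ is nonincreasing in $|x|$. The association inequality gives
$$\mathrm E_\nu U_i\le\frac{\mathrm E[U_ie^{-U_i}]}{\mathrm Ee^{-U_i}}\le\frac{m_1(b)/d}{e^{-1}\mathrm P(|g|\le1)}\le\frac{4m_1(b)}d.$$

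Suppose $\sigma_i\ge1/b$, and put $V(x)=|x/b|^p$. Both $he^V$ and $\mathcal LV/V=\mathcal LU_i/U_i$ are nonincreasing in $|x|$, by (F1) and (3). Association under the density proportional to $Ve^{-V}\phi$ gives
$$\frac{\mathrm E_\nu\mathcal LU_i}{\mathrm E_\nu U_i}\ge\frac{\mathrm E[e^{-V}\mathcal LV]}{\mathrm E[Ve^{-V}]}\ge\frac{d\,\mathrm E[(V')^2e^{-V}]}{m_1(b)}.$$
Finally, $\mathrm P(|g|>x)\le2\phi(x)/x$ implies
$$\frac{m_2(b)}d\le2p\,b^{-2p}\,\mathrm E\big[|g|^{2p-2};|g|\le b\big]\le\frac{2e}p\,\mathrm E[(V')^2e^{-V}].$$
Sum over the indices with $\sigma_i\ge1/b$, and use (i) for the others. ∎

**Proof of Proposition A.3.** Assume $v\le10^{-3}$, and take $\nu$ from Lemma A.1. Then $\mathrm E_\nu W\ge5m_1(b)$. Lemma A.2(iii) gives $p\,m_2(b)/(2e)\le168Bv$, and $336e<1000$. ∎

**Proof of Lemma A.4.** We integrate by parts and discard a nonnegative Laplacian, a device also used by Chernozhukov and Koike (2026). Let $\psi(y)=y^p$ on $[0,t]$, continued linearly with slope $pt^{p-1}$. Then $\mathrm E\mathcal L\psi(T)=0$. Convexity and homogeneity give $\mathcal LT=\Delta T-T\ge-T$ on $\{T>t\}$. Hence
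$$\mathrm E[\mathcal LW;T\le t]\le pt^{p-1}\mathrm E[T;T>t].$$
By (3), and since $W\le t^{p-1}T$ on $\{T\le t\}$,
$$\sum_i\mathrm E[U_ix_i^{-2};T\le t]\le\frac{t^{p-1}\mathrm ET}{p-1}.\tag{13}$$
For $i\in H$ and $T\le t$ we have $x_i^2\le t^2p/A^2$. This gives the first claim.

For the second, take $t=1$ and $r=\sqrt{2\log d}$. By (13), the terms with $|x_i|\le r$ contribute at most $r^2\mathrm ET/(p-1)$. Since $x\phi(x)$ decreases on $[1,\infty)$,
$$\mathrm E[U_i;|x_i|>r,\ U_i\le1]\le2r\phi(r)\int_0^{1/\sigma_i}\sigma_i^px^{p-1}dx\le\frac r{pd}.$$
Summing over $i$ completes the proof. ∎

**Proof of Lemma A.5.** Put $\ell=\log(1/a)$ and $k(\lambda)=\log\mathrm Ee^{\lambda(s-W)}$. The function $k$ is convex, $k(0)=0$, and $|k|\le\ell$ on $[0,1/\delta]$. For $\lambda\le\lambda_1:=1/(2\delta)$,
$$k(\lambda)\le\lambda k'(\lambda)\le k(2\lambda)-k(\lambda).$$
So $|\lambda k'(\lambda)|\le2\ell$, and $k'(\lambda)=s-\mathrm E_{\mu_\lambda}W$. Also,
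$$\int_0^{\lambda_1}\lambda k''(\lambda)\,d\lambda=\lambda_1k'(\lambda_1)-k(\lambda_1)\le3\ell.$$
Therefore some $\lambda\in[e^{-3\ell/\epsilon}\lambda_1,\lambda_1]$ has $\mathrm{Var}_{\mu_\lambda}(\lambda W)=\lambda^2k''(\lambda)\le\epsilon$. The last assertion follows from Cauchy–Schwarz and $\mathrm E(d\mu_\lambda/d\gamma)^2=e^{k(2\lambda)-2k(\lambda)}\le a^{-3}$. ∎

### C.2 Proofs of Section A.3

**Proof of Lemma A.6.** For large $d$ we have $\sqrt{2\log d}-1\le\xi\le\sqrt{2\log d}$. Also $d\,\mathrm EY^k\ge\xi^k$ for all $k>0$, so $b_1,b_2\ge\xi$.

(i) Cauchy–Schwarz gives $\kappa\le\sqrt d$. The bound $d\,\mathrm EY^{2p}\le\xi^pd\,\mathrm EY^p\le(d\,\mathrm EY^p)^2$ gives $\kappa\ge1$. The first line of (1) follows from (5). Corollary 2.4 of Lytova and Tikhomirov (2017), together with the atom of $Y$ at $\xi$, gives
$$\mathrm EY^k\asymp(k/e)^{k/2}\quad(1\le k\le\xi^2),\qquad d\,\mathrm EY^k\asymp\frac{k\,\xi^k}{\xi+k-\xi^2}\quad(k\ge\xi^2).$$
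The other two lines of (1) follow.

(ii) For $b\ge\xi$ we have $m_1(b)\le d\,\mathrm EY^p/b^p+1$ and $m_2(b)\ge d\,\mathrm EY^{2p}/b^{2p}$. Take $b=b_2$.

(iii) The same bound gives $m_1(b_1)\le2$. For $p\le\log d$, (5) gives $v_0\le d\,\mathrm E|g|^{2p}/b_1^{2p}\lesssim2^p/d$.

For the variance we truncate, as Lytova and Tikhomirov do. The variable $\bar W=\sum_i(|G_i|/b_1\wedge1)^p$ has variance at most $v_0$. It dominates
$$S=\sum_i(|G_i|\wedge\xi)^p/b_1^p.$$
Put $\zeta=(\xi/b_1)^p$. Then $\mathrm ES=1$, $\mathrm{Var}(S)\le\zeta$, and $\mathrm P(S\ge\zeta)\ge1-1/e$. So the smallest median $w$ of $\bar W$ satisfies $w\ge\max\{\zeta,1-\sqrt\zeta\}\ge1/4$.

For $p\ge2$, concavity of $y^{1/p}$ and the triangle inequality give
$$\big(\|G\|_p/b_1-w^{1/p}\big)_+\le\frac4p|\bar W-w|+\frac1{b_1}\Big(\sum_i(|G_i|-b_1)_+^2\Big)^{1/2}.$$
We have $\mathrm E(\bar W-w)^2\le2v_0$ and
$$d\,\mathrm E(|g|-b_1)_+^2\le2d\,\mathrm P(|g|>b_1)/b_1^2\le2v_0/b_1^2.$$
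Since $b_1^2\gtrsim p$, the positive part above has second moment $O(v_0/p^2)$.

The median of $\|G\|_p/b_1$ is at least $w^{1/p}\ge1/2$. By (F3), $\|G\|_p$ has the law of an increasing convex function of $g$, so its deviations below the median are dominated by those above. Hence $\mathrm{Var}(\|G\|_p)\lesssim b_1^2v_0/p^2$, while $\mathrm E\|G\|_p\ge b_1/4$.

(iv) It suffices to treat sequences along which $\kappa$ is bounded or tends to infinity. In the first case, use $\beta_p(I_d)\lesssim(p\wedge\log d)^{-2}$. This follows from (iii) and (2), and from (4) for bounded $d$.

In the second case $d\to\infty$, and eventually $p\le5\log d$ by (1). Since $\mathrm{Var}(S)\le\kappa^{-2}$, we have $S=1+O_P(1/\kappa)$. The number of coordinates with $|G_i|>\xi$ has mean $1$, and $\mathrm P(\|G\|_\infty>\xi+y/\xi)\le e^{-y}$. These coordinates therefore contribute $O_P(\xi^p)$ to $\|G\|_p^p$. As $\xi^p\le b_2^p=b_1^p/\kappa$, we conclude that
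$$\|G\|_p=b_1\big(1+O_P(1/(p\kappa))\big).$$
The same estimate then holds for the median, which proves tightness. ∎
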